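# Quantum State Tomography without Identical or Independent Copies

Claude

*Autonomous unpublished manuscript*

## Abstract

De Palma, Fanizza, Mowry and O'Donnell asked how large $n$ must be to learn the average of $n$ different $d$-dimensional quantum states from one copy of each. The known bound for trace distance $\alpha$ was $O(d^3/\alpha^2)$, against $\Theta(d^2/\alpha^2)$ for identical copies. We show that identical copies give no advantage. If the average has rank $r$, the sample complexity is $\Theta(rd/\alpha^2)$ in trace distance and $\Theta(rd/\alpha)$ in infidelity.

We also allow correlated and corrupted inputs. For $r\ge2$, the minimax trace error is $\Theta(\min\{1,\sqrt{r(d+\gamma)/n}+D/n\})$, where $\gamma$ measures pairwise correlation and $D$ is the number of corrupted registers in the sense of Hamming transport. The proof turns the coupling method for differentially private lower bounds into a method for upper bounds. Its main component is a de Finetti theorem in Hamming distance.

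## 1 Introduction

Tomography is the quantum form of distribution estimation. For i.i.d. copies of a rank-$r$ state in dimension $d$, its sample complexity is $\Theta(rd/\alpha^2)$ in trace distance and $\Theta(rd/\alpha)$ in infidelity [OW16, HHJ+17, PSTW25, SSW25].

Physical sources drift, have memory, and sometimes fail. De Palma, Fanizza, Mowry and O'Donnell [DFMO25] studied inputs $\rho_1\otimes\dots\otimes\rho_n$ and showed that *testing* the average state costs no more than in the i.i.d. case. For *learning* it, they noted that single-copy measurements give $O(d^3/\alpha^2)$. They left the sample complexity open, including whether $O(d^2/\alpha^2)$ is possible [DFMO25, Sections 3 and 4]. We settle this problem, in a model that also includes entangled and corrupted registers.

**Setting.** Let $n,d\ge2$. A *state* is a density matrix on $\mathbb C^d$, and a *source* is a density matrix on $(\mathbb C^d)^{\otimes n}$. A source $\xi$ has marginals $\xi_i$ and $\xi_{ij}$, and average state $\bar\xi=\frac1n\sum_i\xi_i$. We write $\operatorname{Sym}\xi$ for its average over permutations of the registers.

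The trace distance is $d_{\rm tr}(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$. With $F=\|\sqrt\rho\sqrt\sigma\|_1$, the infidelity is $1-F^2$ and the Bures distance is $b=\sqrt{2-2F}$. They satisfy
$$d_{\rm tr}^2\le 1-F^2\le b^2\le2(1-F^2).$$
Throughout, $c$ and $C$ denote positive universal constants.

*Hamming transport* [DMTL21]. Let $W(\omega,\xi)$ be the maximum of $\operatorname{tr}H(\omega-\xi)$ over Hermitian $H$ such that, for each $i$, $H$ is within $1/2$ in operator norm of an observable acting trivially on register $i$. For diagonal sources, $W$ is the least expected Hamming distance of a coupling. Two properties follow directly from the definition.

- **(T1)** $W$ is a jointly convex metric and is invariant under permutations of the registers. It does not increase when a fixed channel is applied to every register.
- **(T2)** If $\omega$ and $\xi$ agree after one register is traced out, then $W(\omega,\xi)\le d_{\rm tr}(\omega,\xi)$. Hence $W(\sigma^{\otimes n},\rho^{\otimes n})\le n\,d_{\rm tr}(\sigma,\rho)$.

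We call $\omega$ a *$k$-corruption* of $\xi$ if $\omega=\sum_J\omega_J$ and $\xi=\sum_J\xi_J$, where $J$ ranges over sets of at most $k$ registers, all terms are positive semidefinite, and $\operatorname{tr}_J\omega_J=\operatorname{tr}_J\xi_J$. This includes applying an arbitrary channel to $k$ registers. It implies $W(\omega,\xi)\le2k$ [DMTL21, Proposition 5].

*Correlation.* With $\mathsf S$ the swap of two registers, define
$$\gamma(\xi)=n\Big[\frac1{n(n-1)}\sum_{i\ne j}\operatorname{tr}(\xi_{ij}\mathsf S)-\operatorname{tr}\bar\xi^{\,2}\Big]_+ .$$
Convexity gives $\sum_{i\neq j}\operatorname{tr}\xi_i\xi_j\le n(n-1)\operatorname{tr}\bar\xi^{\,2}$, so product sources have $\gamma(\xi)=0$. More generally, if for each $i$ there are at most $v$ indices $j$ with $\xi_{ij}\ne\xi_i\otimes\xi_j$, then $\gamma(\xi)\le2v$.

*Minimax risk.* A learner measures a source $\omega$ and outputs a state $\hat\sigma$. Define
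$$R(r,\gamma,D)=\inf_{\text{measurements}}\ \sup_{\xi,\omega}\ \mathbb E_\omega\, d_{\rm tr}(\hat\sigma,\bar\xi),$$
where the supremum is over $\operatorname{rank}\bar\xi\le r$, $\gamma(\xi)\le\gamma$ and $W(\omega,\xi)\le D$. The inputs of [DFMO25] have $\gamma=D=0$.

**Organization.** Section 2 states the general tools, their applications and related work. Sections 3 and 4 treat trace distance and infidelity. Section 5 proves the general tools, and Section 6 constructs the nets used by the measurements.

## 2 Results

*An observation.* Acharya, Sun and Zhang [ASZ21] derive lower bounds from the fact that a private algorithm behaves similarly on two inputs that admit a coupling with small expected Hamming distance. The same fact gives upper bounds: an insensitive estimator that works on i.i.d. data also works on any source that can be coupled to i.i.d. data. We therefore need a coupling and an insensitive, sample-optimal measurement.

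Call a positive definite operator $X$ *$\varepsilon$-stable* if $UXU^\dagger\preceq e^\varepsilon X$ for every unitary $U$ acting on one register. The next lemma plays the role of group privacy.

**Lemma 1.** *Inverses and positive linear combinations (including integrals) of $\varepsilon$-stable operators are $\varepsilon$-stable. If $X$ is $\varepsilon$-stable, then for all sources $\omega,\xi$,*
$$\operatorname{tr}\omega\log X\le\log\operatorname{tr}\xi X+2\varepsilon W(\omega,\xi).$$
*If $\omega$ is a $k$-corruption of $\xi$, then also $\operatorname{tr}\omega X\le e^{2\varepsilon k}\operatorname{tr}\xi X$.*

### 2.1 Couplings with i.i.d. sources

Our first result approximates all $n$ registers of an exchangeable source by a mixture of i.i.d. sources.

**Theorem 2 (de Finetti in Hamming distance).** *For every permutation-invariant source $\omega$, there is a probability measure $\nu$ on states with*
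$$W\Big(\omega,\int\sigma^{\otimes n}d\nu(\sigma)\Big)\le d\sqrt{2n}.$$

The coupling applies one random unitary, close to the identity, to every register of a purification. The resulting $\nu$ is explicit, and computing its variance gives the following bound.

**Theorem 3 (coupling to the average state).** *Every source $\xi$ with $\operatorname{rank}\bar\xi\le r$ satisfies*
$$W(\operatorname{Sym}\xi,\ \bar\xi^{\,\otimes n})\le5r\sqrt n+\tfrac12\sqrt{r\,n\,\gamma(\xi)}.$$

### 2.2 Stable measurements

We build a measurement from three ingredients.

- A continuous, symmetric, unitarily invariant loss $\ell\ge0$ with $\ell(\rho,\sigma)\le2\ell(\rho,\tau)+2\ell(\tau,\sigma)$.
- A finite, nonzero, unitarily invariant measure $\mu$ on states.
- A bounded Borel family of Hermitian $d\times d$ *tests* with $A(\tau,\sigma)=-A(\sigma,\tau)$ and $A(V\sigma V^\dagger,V\tau V^\dagger)=VA(\sigma,\tau)V^\dagger$ for unitary $V$.

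**Theorem 4 (stable measurement).** *Suppose that $a,g\ge0$ and that, for all states $\rho,\sigma,\tau$,*

(a) $\log\operatorname{tr}\rho e^{A(\sigma,\tau)}\le a\ell(\rho,\sigma)-\ell(\sigma,\tau)+g$,

(b) $\int e^{-n\ell(\rho,\sigma)/4}d\mu(\sigma)\le1$,

(c) *the spectrum of $A(\sigma,\tau)$ lies in an interval of length $\varepsilon$.*

*Then there is a permutation-invariant measurement with the following guarantee. Let $\xi$ be any product source, let $\rho=\bar\xi$ and $x>0$, and put*
$$h=(a+1)x+g+\frac1n\log\frac1{\mu\{\sigma:\ell(\rho,\sigma)\le x\}}.$$
*On every source $\omega$,*
$$\mathbb E_\omega\,\ell(\rho,\hat\sigma)\le8h+\frac{16\varepsilon W(\omega,\xi)}n.$$
*If $\omega$ is a $k$-corruption of $\xi$, then with probability at least $1-\beta$,*
$$\ell(\rho,\hat\sigma)\le8h+\frac{16\varepsilon k+8\log(1/\beta)}n.$$

### 2.3 Applications

Table 1 lists consequences of Theorems 6 and 7 below.

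| Source | Loss | Sample complexity |
|---|---|---|
| Non-identical product | Trace distance | $\Theta(rd/\alpha^2)$ |
| Non-identical product | Infidelity | $\Theta(rd/\alpha)$ |
| Each register correlated with at most $v$ others | Trace distance | $\Theta(r(d+v)/\alpha^2)$ |

*Table 1: Learning an average state of rank at most $r$, for $r\ge2$ and small $\alpha$. Every bound remains valid when $c\alpha n$ registers are corrupted.*

The first row answers the question of [DFMO25]. (For $r=1$ the uncorrupted source is necessarily i.i.d.) The last row shows that pairwise independence suffices, and that correlation with up to $d$ other registers costs only a constant factor. For classical distributions, repeating each sample $v$ times multiplies the sample complexity by $v$.

Our results concern sample complexity. We do not claim that the measurements have efficient circuits.

### 2.4 Related and prior work

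*Tomography beyond i.i.d. inputs.* Fawzi, Kueng, Markham and Oufkir [FKMO24] give a general reduction to the i.i.d. case. As [DFMO25] explains, it does not determine the complexity of learning the average. Sources close to i.i.d. in $W$ are studied in quantum Shannon theory in [GDL26, GDDL26]. The adversary of [ADLY25] alters single-copy measurement outcomes, whereas ours alters registers before they are measured.

*De Finetti theorems.* The standard theorems approximate a small marginal in trace distance [CKMR07], or discard registers and allow almost-i.i.d. components [Ren07]. Our coupling uses the Hua–Pickrell measure and its determinant factorization [Ner02]. Hypergeometric weights like ours appear in Chiribella's relation between estimation and cloning [Chi11]. The moment identities (3) appear in [GPS24] for i.i.d. inputs, and [PSTW25] applies them to purifications.

*Estimators from tests.* Theorem 4 adapts ideas from Birgé's test-based estimators [Bir06], the robust posterior of [BB20], and the exponential mechanism for hypothesis selection [MT07, BKSW19]. Invariant priors were used to simplify the normalization of tomography measurements in [HHJ+17]. Stability is an operator form of quantum differential privacy [AR19]. For the classical implication from privacy to robustness, see [GH22].

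## 3 Tomography in trace distance

Both applications use randomly rotated nets, constructed in Section 6.

**Lemma 5.** *Let $\operatorname{dist}$ be $d_{\rm tr}$ or $b$, let $1\le r\le d$, and put $\delta_r=\sqrt{rd/n}$. There is a finite unitarily invariant measure $\mu_r$ on states such that:*

1. *every closed ball of radius $\delta_r$ about a state of rank at most $r$ has measure at least $e^{-Crd}$;*
2. *for every state $\rho$, $\int\exp\big(-\frac{rd}{512}\lfloor\operatorname{dist}(\rho,\sigma)/\delta_r\rfloor\big)d\mu_r(\sigma)\le2^{-rd}$.*

**Theorem 6.** *For $2\le r\le d$ and $\gamma,D\ge0$,*
$$R(r,\gamma,D)=\Theta\Big(\min\Big\{1,\ \sqrt{\frac{r(d+\gamma)}n}+\frac Dn\Big\}\Big).$$
*The measurement attaining the upper bound does not depend on $\gamma$ or $D$.*

**Upper bound.** Let $t=\delta_r$, $\ell=t\,d_{\rm tr}$ and $\mu=\mu_r$. For states $\sigma,\tau$, put
$$P=\operatorname{sign}(\tau-\sigma),\qquad\zeta=\frac{\sigma+\tau}2,\qquad A(\sigma,\tau)=t\big(P-\operatorname{tr}(P\zeta)I\big).$$
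Hoeffding's lemma gives
$$\log\operatorname{tr}\rho e^{A(\sigma,\tau)}\le t\operatorname{tr}P(\rho-\zeta)+\frac{t^2}2\le2\ell(\rho,\sigma)-\ell(\sigma,\tau)+\frac{t^2}2.$$
So (a) holds with $a=2$ and $g=t^2/2$, and (c) holds with $\varepsilon=2t$. Condition (b) follows from Lemma 5 because $n\ell/4=(rd/4)\,d_{\rm tr}/\delta_r$.

Let $\xi,\omega$ be as in the definition of $R$, and let $\rho=\bar\xi$. Taking $x=t^2$ gives $h\le Ct^2$. The measurement of Theorem 4 has the same output distribution on $\omega$ and on $\operatorname{Sym}\omega$. By (T1) and Theorem 3,
$$W(\operatorname{Sym}\omega,\rho^{\otimes n})\le D+5r\sqrt n+\tfrac12\sqrt{rn\gamma}.$$
Apply Theorem 4 with the product source $\rho^{\otimes n}$ and divide by $t$:
$$\mathbb E_\omega d_{\rm tr}(\hat\sigma,\rho)\le C\sqrt{\frac{rd}n}+32\Big(\frac Dn+\frac{5r}{\sqrt n}+\frac12\sqrt{\frac{r\gamma}n}\Big).$$
Since $r\le\sqrt{rd}$, this is the required bound.

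**Lower bound.** It suffices to treat the three terms separately.

*Sampling.* For $\alpha\le c$, learning a rank-$r$ state to trace distance $\alpha$ with probability $0.99$ requires $\Omega(rd/\alpha^2)$ i.i.d. copies [SSW25]. By Markov's inequality, the risk is at least $c\min\{1,\sqrt{rd/n}\}$ already on i.i.d. sources.

*Correlation.* Let $v=\min\{n,\lfloor\gamma/2\rfloor+1\}$, and split the registers into $m\le2n/v$ blocks of size at most $v$. For each block, draw an independent symbol from an unknown distribution $p$ on $[r]$ and write it in every register of the block. This source has average $\operatorname{diag}(p)$ and $\gamma(\xi)\le2(v-1)\le\gamma$. Any measurement of it is a randomized function of $m$ samples from $p$. The classical minimax bound for total variation (see [HJW15]) gives risk at least $c\min\{1,\sqrt{r/m}\}$, which is $\Omega(\min\{1,\sqrt{r\gamma/n}\})$.

*Corruption.* Let $\eta=\min\{1,D/n\}$, and set
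$$\rho_0=|1\rangle\langle1|,\qquad\rho_1=(1-\eta)\rho_0+\eta|2\rangle\langle2|.$$
By (T2), the input $\rho_0^{\otimes n}$ is within $D$ of both $\rho_0^{\otimes n}$ and $\rho_1^{\otimes n}$. The two targets are at trace distance $\eta$, so the risk is at least $\eta/2$. ∎

## 4 Tomography in infidelity

For product sources we obtain the stronger infidelity guarantee, with high confidence and without knowing the rank. Let $\lambda_{>r}(\rho)$ be the sum of all but the $r$ largest eigenvalues of $\rho$, and put
$$e_n(\rho)=\min_{1\le r\le d}\Big\{\frac{rd}n+\lambda_{>r}(\rho)\Big\}.$$

**Theorem 7.** *There is a measurement, depending only on $n$ and $d$, such that for every product source $\xi$ and every source $\omega$,*
$$\mathbb E_\omega\big[1-F(\hat\sigma,\bar\xi)^2\big]\le C\Big(e_n(\bar\xi)+\frac{W(\omega,\xi)}n\Big).$$
*If $\omega$ is a $k$-corruption of $\xi$, then with probability at least $1-\beta$,*
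$$1-F(\hat\sigma,\bar\xi)^2\le C\Big(e_n(\bar\xi)+\frac{k+\log(1/\beta)}n\Big).$$
*For $2\le r\le d$, the minimax expected infidelity over product $\xi$ with $\operatorname{rank}\bar\xi\le r$ and $W(\omega,\xi)\le D$ is $\Theta(\min\{1,(rd+D)/n\})$.*

**Upper bound.** Given $\sigma,\tau$, put
$$\zeta=\frac{\sigma+\tau}2,\qquad\Delta=\frac{\tau-\sigma}2,\qquad G=2\int_0^\infty e^{-u\zeta}\Delta e^{-u\zeta}\,du.$$
This is the symmetric logarithmic derivative: $\zeta G+G\zeta=2\Delta$. Since $\pm\Delta\preceq\zeta$, we have $\|G\|\le1$. Set $\chi=\operatorname{tr}\Delta G=\operatorname{tr}\zeta G^2$. As $\operatorname{tr}\zeta G=\operatorname{tr}\Delta=0$,
$$\operatorname{tr}\sigma G=-\chi,\qquad\operatorname{tr}\sigma G^2\le2\chi.$$

We first bound $\chi$ from below. For Hermitian $Y$, expanding $\operatorname{tr}\zeta(G-Y)^2\ge0$ gives $\chi\ge2\operatorname{tr}\Delta Y-\operatorname{tr}\zeta Y^2$. By [FC95], there is an orthonormal basis in which the diagonals $p,p'$ of $\sigma,\tau$ satisfy $\sum_i\sqrt{p_ip'_i}=F(\sigma,\tau)$. Take $Y$ diagonal in this basis, with entries $(p'_i-p_i)/(p'_i+p_i)$ and $0/0=0$. Then
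$$\chi\ge\sum_i\frac{(p'_i-p_i)^2}{2(p'_i+p_i)}\ge\frac12\sum_i\big(\sqrt{p'_i}-\sqrt{p_i}\big)^2=\frac12b(\sigma,\tau)^2.$$

Now let $\rho$ be any state and $y=b(\rho,\sigma)$. By Uhlmann's theorem, $\rho$ and $\sigma$ have purifications at Euclidean distance $y$. Expanding around the purification of $\sigma$ gives
$$\operatorname{tr}\rho G\le-\chi+2y\sqrt{2\chi}+y^2\le-\frac\chi2+5y^2,\qquad\operatorname{tr}\rho G^2\le4\chi+2y^2.$$
Using $e^u\le1+u+u^2$ for $|u|\le1$,
$$\operatorname{tr}\rho e^{G/16}\le1+\frac{41y^2}{128}-\frac\chi{64}\le\exp\frac{41\,b(\rho,\sigma)^2-b(\sigma,\tau)^2}{128}.$$
Thus $A=G/16$ and $\ell=b^2/128$ satisfy (a) and (c) with $a=41$, $g=0$ and $\varepsilon=1/8$.

Take $\mu=\sum_{r=1}^d\mu_r$, using Lemma 5 for the Bures distance. Condition (b) holds because $n\ell/4=\frac{rd}{512}(b/\delta_r)^2$ for every $r$, and $\sum_r2^{-rd}\le1$.

The normalized rank-$r$ truncation of $\bar\xi$ is within Bures distance $\sqrt{2\lambda_{>r}(\bar\xi)}$ of $\bar\xi$. So for
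$$x=\frac1{128}\Big(\delta_r+\sqrt{2\lambda_{>r}(\bar\xi)}\Big)^2,$$
the set $\{\sigma:\ell(\bar\xi,\sigma)\le x\}$ has measure at least $e^{-Crd}$. The best $r$ gives $h\le Ce_n(\bar\xi)$, and Theorem 4 yields both upper bounds.

**Lower bound.** Since $1-F^2\ge d_{\rm tr}^2$, the sampling bound of Section 3 gives $c\min\{1,rd/n\}$. The states in the corruption bound have $b(\rho_0,\rho_1)^2\ge\eta$. On their common input, one of the two targets therefore has expected squared Bures error at least $\eta/4$, and expected infidelity at least $\eta/8$. ∎

## 5 Proof of Theorems

We use that inversion is operator decreasing and operator convex, and that the logarithm is operator increasing and operator concave.

### 5.1 Proof of the group property (Lemma 1)

Closure under positive combinations is immediate. Applying stability to both $U$ and $U^\dagger$ gives
$$e^{-\varepsilon}X\preceq UXU^\dagger\preceq e^\varepsilon X.$$
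Inverting shows that $X^{-1}$ is stable. Taking logarithms gives $\|U(\log X)U^\dagger-\log X\|\le\varepsilon$.

Averaging over Haar-random $U$ on register $i$ shows that $\log X$ is within $\varepsilon$ of an observable acting trivially on that register. Hence $\operatorname{tr}(\omega-\xi)\log X\le2\varepsilon W(\omega,\xi)$. Jensen's inequality gives $\operatorname{tr}\xi\log X\le\log\operatorname{tr}\xi X$.

For the last claim, let $X_J$ be the average of $X$ under independent Haar unitaries on the registers in $J$. It acts trivially on $J$, and $e^{-\varepsilon k}X\preceq X_J\preceq e^{\varepsilon k}X$. Thus
$$\operatorname{tr}\omega_JX\le e^{\varepsilon k}\operatorname{tr}\omega_JX_J=e^{\varepsilon k}\operatorname{tr}\xi_JX_J\le e^{2\varepsilon k}\operatorname{tr}\xi_JX.$$
Summing over $J$ finishes the proof. ∎

### 5.2 Proof of the de Finetti theorem (Theorem 2)

We first consider a density matrix $\Omega$ on the symmetric subspace of $(\mathbb C^q)^{\otimes n}$, with $q\ge2$. Write $\Omega^{(m)}$ for its marginal on $m$ registers, $d\phi$ for the uniform measure on pure states, and $s_m=\binom{m+q-1}m$. For $0\le m\le n$, define
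$$d\nu_m(\phi)=s_m\operatorname{tr}\big(\Omega^{(m)}\phi^{\otimes m}\big)\,d\phi,\qquad w_m=\frac{\binom nm\binom{n+q-1}{n-m}}{\binom{2n+q-1}n}.$$
Each $\nu_m$ is a probability measure, since $s_m\int\phi^{\otimes m}d\phi$ is the projector on the symmetric subspace. By Vandermonde's identity, so is $\nu=\sum_mw_m\nu_m$.

Let $U$ be a random $q\times q$ unitary whose density with respect to Haar measure is proportional to $|\det(I+U)|^{2n}$. Its law is invariant under conjugation. We claim that
$$\mathbb E\,U^{\otimes n}\Omega\,U^{\dagger\otimes n}=\int\phi^{\otimes n}d\nu(\phi),\qquad\mathbb E\,U=\frac n{n+q}I.\tag{1}$$

*The first column of $U$.* Write $U$ in blocks with top-left entry $z$. For $z\neq-1$, put $U'=U_{22}-U_{21}U_{12}/(1+z)$. The Schur complement formula gives
$$\det(I+U)=(1+z)\det(I+U').$$
For $y\in\mathbb C^{q-1}$ and $y_0=-U_{12}y/(1+z)$, we have $U(y_0,y)=(-y_0,U'y)$. So $U'$ is unitary.

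Multiplying $U$ on the right by $\operatorname{diag}(1,V)$ fixes its first column and replaces $U'$ by $U'V$. Under Haar measure, $U'$ is therefore Haar distributed and independent of the first column. It follows that under our law the first column has density proportional to $|1+z|^{2n}$ on the unit sphere.

*Proof of (1).* Averaging $|1+z|^{2n}$ over a global phase gives $\sum_m\binom nm^2|z|^{2m}$. On the uniform sphere, $|z|^{2m}$ has mean $1/s_m$. Also,
$$\binom nm\Big/s_m=\binom{n+q-1}{n-m}\Big/s_n.$$
Hence, for any pure state $\psi$, the state $\phi=U\psi U^\dagger$ has density $\sum_mw_ms_m(\operatorname{tr}\phi\psi)^m$. This proves the first identity in (1) for $\Omega=\psi^{\otimes n}$. Such operators span all operators on the symmetric subspace, so the identity holds in general by linearity.

Expanding $z(1+z)^n(1+\bar z)^n$ in the same way gives
$$\mathbb E z=\frac{\sum_m\binom n{m-1}\binom{n+q-1}{n-m}}{\binom{2n+q-1}n}=\frac{\binom{2n+q-1}{n-1}}{\binom{2n+q-1}n}=\frac n{n+q}.$$
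Conjugation invariance now gives the second identity.

*The cost of the coupling.* Apply $U$ to one register at a time. Consecutive sources agree outside that register. By considering a purification, their trace distance is at most $\big(\operatorname{tr}\Omega^{(1)}(U-I)^\dagger(U-I)\big)^{1/2}$. By (1),
$$\mathbb E(U-I)^\dagger(U-I)=\frac{2q}{n+q}I.$$
Properties (T1) and (T2) and Jensen's inequality give
$$W\Big(\Omega,\int\phi^{\otimes n}d\nu\Big)\le n\sqrt{\frac{2q}{n+q}}\le\sqrt{2nq}.\tag{2}$$

Finally, if $\omega$ is permutation invariant, the vectorization of $\sqrt\omega$ is a purification in the symmetric subspace of $(\mathbb C^d\otimes\mathbb C^d)^{\otimes n}$. Apply (2) with $q=d^2$, and trace out the purifying half of each register using (T1). ∎

### 5.3 Proof of the coupling bound (Theorem 3)

Let $\rho=\bar\xi$. If $r=1$, then $\xi=\rho^{\otimes n}$. Otherwise, restrict every register to an $r$-dimensional subspace containing the support of $\rho$. By (T1), it suffices to prove the bound there.

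Apply Section 5.2 to the symmetric purification $\Omega$ of $\operatorname{Sym}\xi$, with $q=r^2$. Let $\sigma$ be the reduced state of $\phi\sim\nu$. By (2), (T1) and (T2),
$$W(\operatorname{Sym}\xi,\rho^{\otimes n})\le r\sqrt{2n}+n\,\mathbb E_\nu d_{\rm tr}(\sigma,\rho).$$

Write $\mathbb E_m$ for expectation under $\nu_m$. The first two moments are
$$\begin{aligned}(m+q)\,\mathbb E_m\phi&=m\Omega^{(1)}+I,\\(m+q)(m+q+1)\,\mathbb E_m\phi^{\otimes2}&=m(m-1)\Omega^{(2)}+\big(m\Omega^{(1)}\otimes I+mI\otimes\Omega^{(1)}+I\big)(I+\mathsf S).\end{aligned}\tag{3}$$
By linearity, it is enough to check these for $\Omega=\psi^{\otimes n}$. For $j=1,2$, write $s_{m+j}\int\phi^{\otimes(m+j)}d\phi$ as the average of all permutations, and contract the first $m$ registers with $\psi^{\otimes m}$. Grouping permutations by the images of the last $j$ positions gives (3).

Let $p$ be the average of $\operatorname{tr}(\xi_{ij}\mathsf S)$ over $i\ne j$. Take the partial trace of the first identity, and pair the second with the swap of the two system halves:
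$$(m+q)\,\mathbb E_m\sigma=m\rho+rI,$$
$$(m+q)(m+q+1)\,\mathbb E_m\operatorname{tr}\sigma^2=m(m-1)p+4mr+2r^3.$$
The first equation gives $(m+q)^2\operatorname{tr}(\mathbb E_m\sigma)^2=m^2\operatorname{tr}\rho^2+2mr+r^3$. Subtracting,
$$\mathbb E_m\|\sigma-\mathbb E_m\sigma\|_F^2\le\frac{m(m-1)(p-\operatorname{tr}\rho^2)+2mr+r^3}{(m+q)^2}\le\frac{\gamma(\xi)}n+\frac{2r}{m+q}.$$
The first equation also gives $d_{\rm tr}(\mathbb E_m\sigma,\rho)\le q/(m+q)$. Since $\|\cdot\|_1\le\sqrt r\|\cdot\|_F$ in dimension $r$,
$$\mathbb E_md_{\rm tr}(\sigma,\rho)\le\frac12\sqrt{\frac{r\gamma(\xi)}n}+2\sqrt{\frac q{m+q}}.$$

It remains to average over $m$. Vandermonde's identity gives
$$\sum_m\frac{w_m}{m+q}=\frac{\sum_m\binom nm\binom{n+q}{n-m}}{(n+q)\binom{2n+q-1}n}=\frac{2n+q}{(n+q)^2}\le\frac2n.$$
By Jensen's inequality, the total cost is at most $3r\sqrt{2n}+\frac12\sqrt{rn\gamma(\xi)}$, and $3\sqrt2<5$. ∎

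### 5.4 Proof of the measurement bound (Theorem 4)

*The measurement.* Define
$$T(\sigma,\tau)=\big(e^{A(\sigma,\tau)}\big)^{\otimes n},\qquad K_\sigma=\int T(\sigma,\tau)\,d\mu(\tau),\qquad Z=\int K_\sigma^{-1}d\mu(\sigma).$$
These operators are positive definite and permutation invariant, and $T(\sigma,\tau)^{-1}=T(\tau,\sigma)$.

By unitary invariance, $Z$ commutes with every $V^{\otimes n}$. Differentiating in $V$, it commutes with $\sum_iY_i$ for every Hermitian $Y$, where $Y_i$ is $Y$ acting on register $i$. It therefore commutes with every $T(\sigma,\tau)$ and every $K_\sigma$. Hence
$$dM(\sigma)=Z^{-1}K_\sigma^{-1}\,d\mu(\sigma)$$
is positive and integrates to $I$. This is our measurement.

For the analysis, put
$$f(\sigma)=\frac n4\ell(\rho,\sigma),\qquad L=\int e^{f(\sigma)}K_\sigma^{-1}d\mu(\sigma).$$
The operator $L$ commutes with $Z$. By (c), each $T(\sigma,\tau)$ is $\varepsilon$-stable. By Lemma 1, so are $L$ and $Z^{-1}$.

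*Bounds on the product source.* We show that
$$\operatorname{tr}\xi L\le e^{nh},\qquad\operatorname{tr}\xi Z^{-1}\le e^{nh}.\tag{4}$$
The arithmetic–geometric mean inequality and (a) give
$$\operatorname{tr}\xi T(\sigma,\tau)=\prod_i\operatorname{tr}\xi_ie^{A(\sigma,\tau)}\le\big(\operatorname{tr}\rho e^{A(\sigma,\tau)}\big)^n\le e^{n[a\ell(\rho,\sigma)-\ell(\sigma,\tau)+g]}.\tag{5}$$
Let $B=\{\sigma:\ell(\rho,\sigma)\le x\}$. We may assume $\mu(B)>0$. For positive definite $X_\tau$, monotonicity and convexity of inversion give
$$\Big(\int X_\tau\,d\mu\Big)^{-1}\preceq\frac1{\mu(B)^2}\int_BX_\tau^{-1}d\mu.\tag{6}$$

Apply (6) to $K_\sigma$, and then (5) to $T(\tau,\sigma)$. For $\tau\in B$ we have $\ell(\sigma,\tau)\ge\ell(\rho,\sigma)/2-x$, so
$$\operatorname{tr}\xi K_\sigma^{-1}\le\frac{e^{n[(a+1)x+g-\ell(\rho,\sigma)/2]}}{\mu(B)}=e^{nh-2f(\sigma)}.$$
Multiplying by $e^{f(\sigma)}$ and using (b) proves the first bound in (4).

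For $\sigma\in B$, (5) and (b) give $\operatorname{tr}\xi K_\sigma\le e^{n(ax+g)}$. Applying (6) to $Z$ proves the second bound.

*Transfer along the coupling.* The operator Jensen inequality [Cho74] gives
$$\int f\,dM\preceq\log\int e^fdM=\log(Z^{-1}L)=\log Z^{-1}+\log L.$$
By Lemma 1 and (4),
$$\mathbb E_\omega f(\hat\sigma)\le2nh+4\varepsilon W(\omega,\xi),$$
which is the bound on the expected loss.

For the tail bound, let $E=\{f\ge u\}$ and $L_E=\int_EK_\sigma^{-1}d\mu\preceq e^{-u}L$. Since $0\preceq M(E)\preceq I$,
$$M(E)\preceq M(E)^{1/2}=Z^{-1/2}L_E^{1/2}.$$
If $\omega$ is a $k$-corruption of $\xi$, then Cauchy–Schwarz, Lemma 1 and (4) give
$$\operatorname{tr}\omega M(E)\le\sqrt{\operatorname{tr}\omega Z^{-1}\cdot\operatorname{tr}\omega L_E}\le e^{nh+2\varepsilon k-u/2}.$$
Take $u=2nh+4\varepsilon k+2\log(1/\beta)$. ∎

## 6 Proof of existence of nets (Lemma 5)

Write $\delta=\delta_r$. Let $\mathcal N$ be a maximal set of states of rank at most $r$ with pairwise distances greater than $\delta$. We claim that any ball of radius $s$ contains at most $(1+8s/\delta)^{4rd}$ points of $\mathcal N$. Fix one such point $\sigma_0$. The others are within $2s$ of it.

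*Bures distance.* Write $\sigma_0=X_0X_0^\dagger$ with $X_0\in\mathbb C^{d\times r}$. By Uhlmann's theorem, each point can be written as $XX^\dagger$ with $X\in\mathbb C^{d\times r}$ and $\|X-X_0\|_F\le2s$, and distinct points have factors more than $\delta$ apart. Comparing volumes in $\mathbb R^{2rd}$ bounds their number by $(1+4s/\delta)^{2rd}$.

*Trace distance.* The positive and negative parts of $\sigma-\sigma_0$ each have rank at most $r$ and trace at most $2s$. So $\sigma-\sigma_0=XX^\dagger-YY^\dagger$ with $X,Y\in\mathbb C^{d\times r}$ and $\|X\|_F^2,\|Y\|_F^2\le2s$. For two points,
$$d_{\rm tr}(\sigma,\sigma')\le2\sqrt s\,\|(X,Y)-(X',Y')\|_F.$$
The pairs $(X,Y)$ are therefore $\delta/(2\sqrt s)$-separated in a ball of radius $2\sqrt s$ in $\mathbb R^{4rd}$. Comparing volumes proves the claim.

Now put $\kappa=\sum_{j\ge0}(9+8j)^4e^{-j/512}$. Let $\mu_r$ be $(2\kappa)^{-rd}$ times the counting measure of $V\mathcal NV^\dagger$, averaged over Haar-random $V$.

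Every rotation of $\mathcal N$ is again a maximal separated set, so it meets each ball in part 1. This proves part 1. For part 2, at most $(9+8j)^{4rd}$ points of a rotated net satisfy $\lfloor\operatorname{dist}(\rho,\sigma)/\delta\rfloor=j$. The integral is thus at most
$$(2\kappa)^{-rd}\sum_{j\ge0}\big((9+8j)^4e^{-j/512}\big)^{rd}\le2^{-rd}.\qquad∎$$
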